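\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\Tmix}{T_{\rm mix}}
\newcommand{\veps}{\varepsilon}
\newcommand{\ucrl}{\textsc{Ucrl2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\const}{\mathrm{const}}
\newcommand{\st}{\textstyle}

\begin{document}

\title{Regret Bounds for Restless Markov Bandits without Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $\tilde O(\sqrt T)$ regret bounds of
Ortner, Ryabko, Auer and Munos for restless Markov bandits. Two observations replace
state aggregation and the diameter of the aggregated MDP: the gaps between the pulls of
an arm add up to at most $T$, and two runs can be coupled one arm at a time. For a
simplified algorithm, which knows neither the horizon nor the mixing times, this turns
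the product of the arms' diameters in the bound into a sum. The bound for the original
algorithm is proved as well.
\end{abstract}

\section{Introduction}

A bandit learner repeatedly pulls one of $K$ arms and tries to collect as much reward as
possible. When rewards are i.i.d., its task is to find the best arm. In a
\emph{restless Markov bandit} each arm is instead a Markov chain that keeps moving while
it is not observed, like a radio channel that becomes busy or free whether or not anyone
listens. Old observations then help to predict new rewards, and switching between arms
can beat every single arm. Regret is therefore measured against the best policy that
knows the chains.

Ortner, Ryabko, Auer and Munos \cite{oram} proved that regret $\tilde O(\sqrt T)$ is
achievable against this benchmark. They work in the Markov decision process (MDP) whose
state records the last observation of each arm and its age. Since ages are unbounded,
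they merge those beyond the mixing time. They then introduce $\veps$-structured MDPs,
carry over to them the analysis of \ucrl\ \cite{joa}, and bound the diameter of an
aggregated MDP. Finally, restarts with increasing guesses remove the need to know the
horizon and the mixing times.

We are not aware of a simpler proof of their theorem. Later work has mostly changed the
question. The bounds for Thompson sampling are Bayesian, and they either assume periodic
resets \cite{jt} or assume a bounded span of the value function and again merge large
ages \cite{jat}. The recent papers \cite{hbav} and \cite{bggc} compete with the best arm
and with the myopic policy, respectively. Closest to us are Wang, Huang and Lui
\cite{whl}, who obtain $\tilde O(T^{2/3})$ regret for a class of birth--death chains and
point out that their analysis can also make the exponential factor of \cite{oram}
polynomial. The idea of avoiding the diameter by letting one run of the bandit imitate
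another is present in their work. Our coupling is a version of it that needs no
structure in the chains.

Here we show that the ages need not be merged at all. First, a pull at age $n$ uses up
$n$ of the arm's $T$ time steps, so unbounded ages cost only a harmonic sum
(Lemma~\ref{lem:gaps}). Second, to compare the values of two MDP states there is no need
to travel from one to the other. It suffices to pull the same arms from both until the
observations on each arm have agreed once (Lemma~\ref{lem:couple}). Together with a
standard optimism computation, given in full, these two lemmas yield both bounds of
\cite{oram} for one algorithm, without approximation of the arms, guessing or restarts.
A further short lemma covers the algorithm of \cite{oram} unchanged.

The MDP representation, the colors and the confidence radii are taken from \cite{oram}.
The optimism computation follows the pattern of \cite{joa}, with the span in place of the
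diameter as in \cite{regal}. The only outside results used in the regret analysis are the
Azuma--Hoeffding inequality and textbook facts on Markov chains.

\section{Preliminaries}\label{sec:prelim}

Arm $j\in\{1,\ldots,K\}$ is an irreducible aperiodic Markov chain on a finite set $S_j$,
with transition matrix $P_j$ and stationary distribution $\mu_j$. The chains are
independent, and each moves at every step. At step $t$ the learner pulls an arm, sees its
state, and receives a reward $r_t\in[0,1]$ drawn from a distribution that depends only on
this arm and state. The learner knows the sets $S_j$, but not the matrices or the reward
distributions. Put $S:=\sum_j|S_j|$ and $B:=\max_j|S_j|$, so that
$S\le\sqrt{BKS}\le S\sqrt K$.

Let $\rho^*$ be the supremum of $\limsup_n\frac1n\E\sum_{t\le n}r_t$ over all policies
that know the parameters but see only the arms they pull. The \emph{regret} after $T$
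steps is $T\rho^*-\sum_{t\le T}r_t$.\footnote{In \cite{oram} the benchmark is taken in the
sub-MDP with ages at most $T$. Restricting the policies in this way cannot increase
$\rho^*$.} Throughout, $T\ge2$, $0<\delta<1$, and $\const$ denotes absolute constants.

For a bounded function $u$ we write $\spn(u):=\sup u-\inf u$ for its \emph{span} and $pu$
for its mean under a distribution $p$. Note that
$|pu-p'u|\le\frac12\|p-p'\|_1\,\spn(u)$. We use the Azuma--Hoeffding inequality in the
following form \cite[Lemma A.7]{cbl}: if $\xi_1,\ldots,\xi_n$ are martingale differences,
each lying in an interval of length $b$ determined by the past, then for $\ell>0$
\begin{equation}\label{eq:ah}
 \st\Pr\big\{\sum_{i\le n}\xi_i> b\sqrt{n\ell/2}\,\big\}\le e^{-\ell}.
\end{equation}

\subsubsection{Mixing Times and Diameter}
Let $d_j(n):=\max_s\|P_j^n(s,\cdot)-\mu_j\|_1$, and let $\Tmix^j(\veps)$ be the least
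$n\ge1$ with $d_j(n)\le\veps$. Put $\Tmix^j:=\Tmix^j(\frac14)$ and
$\Tmix:=\max_j\Tmix^j$. If $\Pi$ is the matrix with all rows equal to $\mu_j$, then
$P_j^{n+n'}-\Pi=P_j^n(P_j^{n'}-\Pi)=(P_j^n-\Pi)(P_j^{n'}-\Pi)$. So $d_j$ is nonincreasing
and submultiplicative, and for $0<\veps<1$
\begin{equation}\label{eq:tmix}
 \Tmix^j(\veps)\le\lceil\log_4(1/\veps)\rceil\,\Tmix^j.
\end{equation}
The \emph{diameter} $D_j$ is the largest expected time that chain $j$ needs to get from
one state to another, with $D_j:=1$ if $|S_j|=1$. The expected return time to $s$ equals
$1/\mu_j(s)$ \cite{lpw} and is at most $1+D_j\le2D_j$. Since
$P_j^n(s,s')\ge\mu_j(s')-d_j(n)/2$, we get
\begin{equation}\label{eq:hit}
 P_j^n(s,s')\ge\frac1{3D_j}\quad\text{for all $s,s'$ and all }
 n\ge m_j:=\Tmix^j\Big(\frac1{3D_j}\Big).
\end{equation}
By \eqref{eq:tmix}, $m_j\le2\,\Tmix^j\log(3D_j)$. We write $\Lambda:=\max_j\log(3D_j)$.

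\section{Examples}

The following examples are not needed in the proofs. The first shows why we avoid the
diameter of the MDP, and the second shows in what sense a regret bound can be free of
$\Tmix$.

\begin{example}\label{ex:diam}
Let each arm have states $0,1$ and keep its state with probability $\frac23$. Suppose all
arms were last seen in state $0$, and we want to reach the situation in which each arm $j$
was last seen in state $1$, exactly $j$ steps ago. This takes $K$ prescribed observations
in a row, so at any given step it has probability at most $(2/3)^K$. The diameter of the
MDP is thus at least $\frac12(3/2)^K$, while Lemma~\ref{lem:couple} bounds the span of the
value function by $\const\cdot K$.
\end{example}

\begin{example}\label{ex:mix}
Let two arms have states $0,1$, equal to the rewards, and change state with probability
$1-\eta$. Their diameters tend to $1$ as $\eta\to0$. In the long run the arms are out of
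phase half of the time. Repeatedly inspecting both arms and then following the prediction
for two steps therefore earns an average reward tending to $\frac58$. But if both arms
start in $0$ and $\eta\ll1/T$, then with high probability both show $0,1,0,1,\ldots$ for
$T$ steps. Every learner then earns at most $T/2$ and has regret at least $T/9$.
\end{example}

\section{Main Results}

Section~\ref{sec:alg} describes two versions of one algorithm. The \emph{capped} version
is Algorithm~2 of \cite{oram} and is given $T$ and the mixing times. The \emph{uncapped}
version is given neither. Our aim is the following result, Theorem~2 of \cite{oram}.

\begin{theorem}\label{thm:main}
With probability at least $1-\delta$, the regret of the capped algorithm after $T$ steps
is at most
\[
 \st\const\cdot S\cdot\Tmix^{3/2}\cdot\prod_{j}(4D_j)\cdot\Lambda\cdot
 \log^2(T/\delta)\cdot\sqrt T .
\]
Moreover, an algorithm that is not given the mixing times achieves, with probability at
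least $1-\delta$, regret
\[
 \st O\big(S\cdot\prod_{j}(4D_j)\cdot\Lambda\cdot\log^{7/2}(T/\delta)\cdot\sqrt T\big).
\]
\end{theorem}

\begin{remark}
In \cite{oram} the factor $\Lambda$ is written $\max_i\log D_i$, which abbreviates the
factor $\lceil\log_2(4\max_jD_j)\rceil$ of their Lemma~1. As in their proof, the second
bound includes an additive constant depending on $\Tmix$. Example~\ref{ex:mix} shows that
this is unavoidable. Our proof gives the first bound with $\Tmix$ in place of
$\Tmix^{3/2}$.
\end{remark}

The uncapped algorithm satisfies a single bound that implies both of the above.

\begin{theorem}\label{thm:sum}
For each $T$, with probability at least $1-\delta$, the regret of the uncapped algorithm
after $T$ steps is at most
\[
 \st\const\cdot\sqrt{BKS}\cdot\Big(\sum_{j}D_j\,\Tmix^j\log(3D_j)\Big)\cdot
 \log(T/\delta)\cdot\sqrt T .
\]
\end{theorem}

\section{Constructing the Algorithm}\label{sec:alg}

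\subsubsection{MDP Representation}
As in \cite{oram}, each arm is pulled once at the start. From then on the learner's
situation is a tuple $x=(s_j,n_j)_{j=1}^K$, meaning that arm $j$ was last seen $n_j$ steps
ago, in state $s_j$. The \emph{ages} $n_j$ are distinct and the smallest is $1$. Let $\X$
be the set of these tuples. Pulling arm $j$ and observing $s$ leads to the
\emph{successor} $x^{j,s}$, in which coordinate $j$ is $(s,1)$ and all other ages have
grown by one. Given $x$ and $j$, we identify distributions on $S_j$ with distributions on
the successors. By independence and the Markov property, given the learner's history the
observation has law $p(x,j):=P_j^{n_j}(s_j,\cdot)$. Let $r(x,j)$ be the corresponding mean
reward.

\subsubsection{Colors and Plausible Pairs}
Given caps $\tau_j\le\infty$, the \emph{color} of $(x,j)$ is
$c(x,j):=(j,s_j,\min\{n_j,\tau_j\})$. The algorithm runs in episodes, and episode $k$
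starts at step $t_k\ge2$. Let $N_k(c)$ be the number of earlier pulls of color $c$, and
$N_k^+(c):=\max\{1,N_k(c)\}$. Let $\hat r_k(c)$ be the average reward of these pulls and
$\hat p_k(c)$ the empirical law of their observations, both arbitrary if there are none.

A reward $\tilde r\in[0,1]$ and a distribution $\tilde p$ form a \emph{plausible pair}
for $(x,j)$ if, with $c=c(x,j)$,
\begin{equation}\label{eq:conf}
\begin{aligned}
 |\tilde r-\hat r_k(c)|&\le\veps+\sqrt{\frac{7\log(2C_{t_k}t_k/\delta)}{2N_k^+(c)}},\\
 \|\tilde p-\hat p_k(c)\|_1&\le\veps+\sqrt{\frac{56B\log(4C_{t_k}t_k/\delta)}{N_k^+(c)}}.
\end{aligned}
\end{equation}
The parameters $\veps$ and $C_t$ are specified below. In both versions at most $C_t$
colors are possible before step $t$. If $N_k(c)=0$, the two radii exceed $1$ and $2$,
respectively, so \eqref{eq:conf} is no restriction. For bounded $u:\X\to\mathbb R$ define
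\begin{equation}\label{eq:L}
 L_ku(x):=\sup\{\tilde r+\tilde pu\;:\;1\le j\le K,\
 (\tilde r,\tilde p)\text{ plausible for }(x,j)\}.
\end{equation}
In all our uses either $\tilde p$ ranges over distributions on a finite set or $u$ takes
finitely many values, so the supremum is attained.

\begin{algorithm}[tb]
\caption{Optimistic play in a restless bandit}\label{alg}
\begin{algorithmic}
\STATE Pull each arm once.
\FOR{episodes $k=1,2,\ldots$}
 \STATE Compute $u_k$ as described in the text.
 \STATE In state $x$, pull an arm that attains the maximum in $L_ku_k(x)$.
 \STATE Continue until the color $c$ of the next pull has already been played
        $N_k^+(c)$ times in this episode.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{The Uncapped Algorithm}
Run Algorithm~\ref{alg} with $\tau_j=\infty$, $\veps=0$ and $C_t=St$, and admit only
distributions $\tilde p$ on the successors. With $\gamma_k:=1-1/\sqrt{t_k}$, let $v_k$ be
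the bounded solution of
\begin{equation}\label{eq:v}
 v_k=L_k(\gamma_kv_k),\qquad\text{and put}\quad u_k:=\gamma_kv_k .
\end{equation}
It exists and is unique because $v\mapsto L_k(\gamma_kv)$ is a contraction in the supremum
norm. (Discounting is a familiar substitute for average reward, see e.g.\ \cite{wei}.) The
computation is finite: ages $\ge t_k$ have never been played, so $v_k$ does not
distinguish between them.

\subsubsection{The Capped Algorithm}
Run Algorithm~\ref{alg} with $\veps=1/\sqrt T$, $\tau_j=\Tmix^j(\veps)$ and
$C_t=\sum_j|S_j|\tau_j$, and admit all distributions $\tilde p$ on $\X$. Compute $u_k$ by
extended value iteration \cite{joa}: it is the first of the iterates
$0,L_k0,L_k^20,\ldots$ that satisfies
\begin{equation}\label{eq:stop}
 \spn(L_ku_k-u_k)<1/\sqrt{t_k}.
\end{equation}
This is colored \ucrl\ as applied in \cite{oram}. By induction, each iterate depends on
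$x$ only through the colors $c(x,1),\ldots,c(x,K)$, since these determine the estimates,
the radii, and the colors at each successor.

\section{Regret Bounds in Terms of the Span}

This section applies to both versions. Call episode $k$ \emph{good} if the true pair
$(r(x,j),p(x,j))$ is plausible for every $(x,j)$. Let $c_t$ be the color played at step
$t$, let $k(t)$ be the episode of this step, and put
\[
 \st w_t:=N^+_{k(t)}(c_t)^{-1/2},\qquad W:=\sum_{K<t\le T}w_t .
\]
The sum $W$ controls both the estimation error and the number of episodes. It can be
bounded without reference to the number of colors.

\begin{lemma}\label{lem:gaps}
We have $W\le\sqrt{8KST(1+\log T)}$, and at most $1+W$ episodes start by step $T$.
\end{lemma}

\begin{proof}
Let $N(c)$ count the pulls of color $c$ up to step $T$, and let $n(c)$ be the age
recorded in $c$. If the $i$-th pull of color $c$ happens at step $t$ in episode $k$, then
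$i\le2N_k^+(c)$, so $w_t\le\sqrt{2/i}$. Hence, summing over the colors played and using
Cauchy--Schwarz,
\[
 W\le\sum_c\sqrt{8N(c)}\le
 \Big(8\sum_c n(c)N(c)\Big)^{1/2}\Big(\sum_c\frac1{n(c)}\Big)^{1/2}.
\]
The ages at which an arm is pulled are the gaps between its pulls, and they add up to at
most $T$. So the first sum on the right is at most $KT$. The second is at most
$S\sum_{n\le T}1/n\le S(1+\log T)$. Finally, each completed episode $k$ contains
$N_k^+(c)$ pulls of some color $c$, and these contribute at least $1$ to $W$.\qed
\end{proof}

\begin{theorem}\label{thm:span}
Let $H\ge1$ be a number such that in every good episode
\begin{equation}\label{eq:H}
 \spn(u_k)\le H\qquad\text{and}\qquad\spn(L_ku_k-u_k)\le H/\sqrt{t_k}.
\end{equation}
Then with probability at least $1-\delta$ the regret after $T$ steps is at most
\[
 \const\cdot H\sqrt{BKS\,T}\,\log(C_TT/\delta).
\]
\end{theorem}

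Given Lemma~\ref{lem:gaps}, this is the usual optimism computation. The appendix carries
it out in full.

\section{Proofs}

What remains is to find $H$. We begin with the uncapped algorithm.

\begin{lemma}\label{lem:couple}
In every good episode of the uncapped algorithm, $\spn(v_k)\le\sum_j3D_jm_j$.
\end{lemma}

\begin{proof}
Drop the index $k$ and fix $x,y\in\X$. We construct two runs that pull the same arms.

The \emph{leader} starts in $X_0=x$. In state $X_i$ it takes an arm $j_i$ and a plausible
pair $(\tilde r_i,\tilde p_i)$ attaining the maximum in \eqref{eq:v}, with ties broken by
a fixed rule. It draws an observation $O_i\sim\tilde p_i$ and moves to the corresponding
successor $X_{i+1}$.

The \emph{follower} starts in $Y_0=y=(s_j,n_j)_{j=1}^K$. Let $Z^1,\ldots,Z^K$ be copies of
the true chains with $Z^j_{-n_j}=s_j$, independent of each other and of the leader. At
step $i$ the follower also pulls $j_i$, observes $O_i'$, and moves to the corresponding
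successor $Y_{i+1}$. Call step $i$ \emph{matched} if $O_h'=O_h$ for some $h<i$ with
$j_h=j_i$, and define
\[
 O_i':=\begin{cases}O_i&\text{if step $i$ is matched,}\\
 Z^{j_i}_i&\text{otherwise.}\end{cases}
\]

Condition on $(O_h,O_h')_{h<i}$ and write $\E_i$ for the conditional expectation. If step
$i$ is matched, then $X_i$ and $Y_i$ agree in coordinate $j_i$. So
$(\tilde r_i,\tilde p_i)$ is plausible for the follower too, and $O_i'$ has law
$\tilde p_i$. Suppose step $i$ is unmatched. The conditioning fixes the leader's past and
the values $Z^{j_h}_h$ at the earlier unmatched steps $h$, which include all earlier pulls
of $j_i$. By independence and the Markov property, $O_i'$ has the true law $p(Y_i,j_i)$.
This law is plausible together with the reward $r(Y_i,j_i)\ge\tilde r_i-1$. In both cases
\eqref{eq:v} gives
\[
 v(X_i)-v(Y_i)\le\mathbf 1\{\text{step $i$ is unmatched}\}
 +\gamma\,\E_i\big[v(X_{i+1})-v(Y_{i+1})\big].
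\]
As $v$ is bounded and $\gamma<1$, iterating shows that $v(x)-v(y)$ is at most the expected
number of unmatched steps.

To count these, condition on the leader's whole run. This fixes all pulls and all $O_i$,
and leaves the law of the chains $Z^j$ unchanged. Consider the pulls of arm $j$ numbered
$m_j,2m_j,\ldots$ They are at least $m_j$ steps apart, and the first is at least $m_j$
steps after time $-n_j$. By \eqref{eq:hit}, at each of them $Z^j_i=O_i$ has probability at
least $1/(3D_j)$, whatever happened at the previous ones. After one such coincidence all
further pulls of arm $j$ are matched. So the expected number of unmatched pulls of arm $j$
is at most $m_j\sum_{a\ge0}\big(1-\frac1{3D_j}\big)^a=3D_jm_j$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:sum}.}
By \eqref{eq:v}, $L_ku_k-u_k=v_k/\sqrt{t_k}$. So Lemma~\ref{lem:couple} gives \eqref{eq:H}
with $H=6\sum_jD_j\Tmix^j\log(3D_j)$. If $S>T$, the claim is trivial because the regret is
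at most $T$. Otherwise $C_T\le T^2$, and Theorem~\ref{thm:span} gives the claim.\qed

\medskip
The next lemma is needed only to cover the algorithm of \cite{oram} as it stands. Its
optimistic transitions may jump to arbitrary states, which a follower cannot always copy.
Instead we make one attempt to hit the best state, using a sampling schedule like the one
in Lemma~1 of \cite{oram}. Put $m:=\max_jm_j$ and $\tau:=\max_j\tau_j$.

\begin{lemma}\label{lem:capped}
In every good episode of the capped algorithm,
$\spn(u_k)\le2(m+\tau+K)\prod_j(3D_j)$.
\end{lemma}

\begin{proof}
Let $y$ minimize and $x=(s_j,n_j)_{j=1}^K$ maximize $u:=u_k$. Since $u$ depends only on
colors, we may relabel the ages $\ge\tau$ in $x$ as $\tau,\tau+1,\ldots$, so that all
$n_j<\tau+K$. We have $L_ku(x)\le1+u(x)$, so \eqref{eq:stop} gives $L_ku\le u+2$
everywhere. As the episode is good, each step of the true MDP raises the expectation of $u$
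by at most $2$.

Run the true MDP from $y$ for $n:=m+\tau+K$ steps. Pull each arm $j$ at step $n+1-n_j$,
and at all other steps pull the arm with $n_j=1$. The final state $Y$ has the same ages as
$x$. The schedule is fixed in advance and each arm's last pull comes after step $m$. So
independence and \eqref{eq:hit} give $\Pr\{Y=x\}\ge\prod_j(3D_j)^{-1}$. The claim follows
from $\Pr\{Y=x\}\,\spn(u)\le\E\,u(Y)-u(y)\le2n$.\qed
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
For the capped algorithm, Lemma~\ref{lem:capped} and \eqref{eq:stop} give \eqref{eq:H}
with $H=2(m+\tau+K)\prod_j(3D_j)$. With probability at least $1-\delta$ its regret is then
at most $\const\cdot HS\sqrt{KT}\log(T/\delta)$. Indeed, this is trivial if $S$ or $\tau$
exceeds $T$, and otherwise it is Theorem~\ref{thm:span} with $C_T\le T^2$. By
\eqref{eq:tmix}, $m+\tau+K\le\const\cdot K\,\Tmix\,\Lambda\log T$. Since
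$K^{3/2}3^K\le\const\cdot4^K$, the first bound follows, with $\Tmix$ in place of
$\Tmix^{3/2}$.

For the second bound take the uncapped algorithm. We have
$\sqrt K\sum_jD_j\le K^{3/2}\prod_jD_j\le\prod_j(4D_j)$, so the bound of
Theorem~\ref{thm:sum} is at most
\[
 \st\const\cdot S\cdot\Tmix\cdot\prod_j(4D_j)\cdot\Lambda\cdot\log(T/\delta)\cdot\sqrt T .
\]
In particular this algorithm also satisfies the first bound. If
$\Tmix\le\log^{5/2}(T/\delta)$, we get the second bound with an absolute constant.
Otherwise the regret is at most $T<\exp(\Tmix^{2/5})$, which is the additive constant.\qed

\section{Extensions and Outlook}

\noindent{\bf Where the product comes from.}
The proof of Lemma~\ref{lem:couple} does not use $\tau_j=\infty$. So the capped algorithm
also has a span bounded by a sum over the arms, once its plausible transitions are
confined to the successors and it plans by \eqref{eq:v}. For the unmodified algorithm we
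claim only the product bound.\smallskip

\noindent{\bf Open questions.}
The diameters enter Theorem~\ref{thm:sum} only through \eqref{eq:hit}, because the leader
may dwell in states that the true chain rarely visits. We do not settle the question of
\cite{oram} whether some dependence on them is necessary. Also, although the bound of
Theorem~\ref{thm:sum} is polynomial in $K$, solving \eqref{eq:v} involves a number of
states exponential in $K$.

\appendix
\section{Proof of Theorem~\ref{thm:span}}

\subsubsection{All Episodes Are Good}
We use the union bound over subsets from \cite{weissman}. Fix $t\le T$, a color $c$ of
some arm $j$ that is possible before step $t$, and $1\le N\le t$. Put
$\ell:=\log(2C_tt/\delta)$. For each of the first $N$ pulls of color $c$, subtract from
the reward its conditional mean given the past. Do the same with the indicator that the
observation lies in $A$, for each $A\subseteq S_j$. Pulls that never occur contribute $0$.
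This gives sequences of martingale differences with $b=1$.

By \eqref{eq:ah}, outside an event of probability
$2e^{-7\ell}+2^Be^{-7B\ell}\le4e^{-7\ell}$, the average for the rewards is at most
$\sqrt{7\ell/(2N)}$ in absolute value and the average for each $A$ is at most
$\sqrt{7B\ell/(2N)}$. Summed over $t$, $c$ and $N$, the exceptional probability is at most
\[
 \st\sum_{t\ge1}4\,tC_t\big(\frac{\delta}{2C_tt}\big)^7\le\delta/2 .
\]

Assume no exception occurs, and let $t_k=t$ and $N_k(c)=N$. Then $\hat r_k(c)$ is within
$\sqrt{7\ell/(2N)}$ of the average true mean reward of the $N$ pulls. Since
$\|p-p'\|_1=2\max_A(p(A)-p'(A))$, the estimate $\hat p_k(c)$ is within $\sqrt{14B\ell/N}$
of their average true law. Two true laws of color $c$ are equal or both within $\veps$ of
$\mu_j$. So their mean rewards differ by at most $\veps$, and the laws differ by at most
$2\veps\le\veps+1/\sqrt N$. As $\sqrt{14B\ell}+1\le\sqrt{56B\ell}$, every true pair of
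color $c$ satisfies \eqref{eq:conf}. Unplayed colors impose no condition. Hence, with
probability at least $1-\delta/2$, all episodes starting by step $T$ are good.

\subsubsection{The Regret of One Step}
Consider a good episode $k$, and write $u=u_k$ and $g=\sup(L_ku-u)$. Then
$r(x,j)+p(x,j)u\le u(x)+g$ for all $x,j$. Summing this along a run shows that any policy
earns at most $ng+H$ in expectation in $n$ steps. Pulling each arm once beforehand does
not affect the optimal average reward,\footnote{Add the initial pulls at times
$1-K,\ldots,0$ of the stationary chains, and let the policy ignore them. For fixed
initial states of the arms one can also argue directly: replace the record of a not yet
observed arm $j$ by an observation made $j$ steps before the start, at an arbitrary
state. The displayed inequality then describes every step except the first pull of each
arm, and these steps change the total by at most $K(1+H)$.} so $\rho^*\le g$. By
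\eqref{eq:H}, at every step $t$ of the episode, with current state $x_t$ and pulled arm
$j_t$,
\[
 \rho^*\le L_ku(x_t)-u(x_t)+H/\sqrt{t_k}\le\tilde r+\tilde pu-u(x_t)+Hw_t ,
\]
where $(\tilde r,\tilde p)$ is the maximizing pair for $(x_t,j_t)$.

Both radii in \eqref{eq:conf} are at most $\beta_t:=\veps+\lambda w_t$, where
$\lambda:=\sqrt{56B\log(4C_TT/\delta)}$. The true pair is plausible too, so
$\tilde r\le r(x_t,j_t)+2\beta_t$ and $\tilde pu\le p(x_t,j_t)u+H\beta_t$. Therefore
\begin{equation}\label{eq:step}
 \rho^*-r_t\le u(x_{t+1})-u(x_t)+\xi_t+3H\beta_t+Hw_t ,
\end{equation}
where $\xi_t:=r(x_t,j_t)+p(x_t,j_t)u-r_t-u(x_{t+1})$.

\subsubsection{Summing over the Steps}
Set $\xi_t:=0$ outside good episodes. Whether an episode is good is determined at its
start, so the $\xi_t$ are martingale differences with $b=2H$. By \eqref{eq:ah},
$\sum_{t\le T}\xi_t\le H\sqrt{2T\log(2/\delta)}$ with probability at least $1-\delta/2$.

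The differences $u(x_{t+1})-u(x_t)$ in \eqref{eq:step} telescope to at most $H$ per
episode, and so to at most $H(1+W)$ in total by Lemma~\ref{lem:gaps}. The initial pulls
cost at most $K$, and $\veps T\le\sqrt T$. Thus, with probability at least $1-\delta$, the
regret is at most
\[
 K+H\Big(1+(3\lambda+2)W+3\sqrt T+\sqrt{2T\log(2/\delta)}\Big).
\]
Inserting the bound on $W$ from Lemma~\ref{lem:gaps} and using $K\le\sqrt{BKS}$ proves the
theorem.\qed

\end{document}
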